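# A Short Proof of the OMP Error Bound for Millimeter-Wave Hybrid MIMO Channel Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lee, Gil and Lee stated a high-probability upper bound on the sum-of-squared errors of a millimeter-wave channel estimator based on orthogonal matching pursuit (OMP). The bound assumes full unitary training, white Gaussian noise, a deterministic channel with a known number of paths, and a sufficiently large weakest path gain. We give a short, self-contained proof under the same assumptions, with the same constants and the same probability. The measurement is split once, along the span of the true dictionary columns and its orthogonal complement. This split identifies the support, gives the error by Pythagoras' theorem, and separates the noise into two independent parts. No eigenvalue estimate or external recovery guarantee is used. The proof yields a smaller error bound and avoids two invalid steps in the original derivation.**

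***Index Terms*— Channel estimation, coherence, hybrid MIMO, millimeter wave communication, orthogonal matching pursuit.**

## I. Introduction

A millimeter-wave channel has few significant paths, so it can be estimated by sparse recovery over a grid of angles. Lee, Gil and Lee [1] developed such an estimator for hybrid multiple-input multiple-output (MIMO) systems, using orthogonal matching pursuit (OMP). Their main analytical result [1, Theorem 1] bounds its sum-of-squared errors (SSE) under full unitary training, a known sparsity level and a minimum-gain condition. The bound is asserted with probability at least $1-(\pi G^{2\beta})^{-1}$, where $G$ is the grid size and $\beta>0$ is a parameter of the condition.

Coherence-based analysis of OMP goes back to Tropp [2] and, for bounded noise, to Donoho, Elad and Temlyakov [3]. Ben-Haim, Eldar and Elad [4] treated real Gaussian noise. Amiraz, Krauthgamer and Nadler [5] sharpened their recovery condition by using different noise thresholds on and off the support. Complex noise is considered in [6] and [7]. These Gaussian-noise guarantees do not include an angle quantization error.

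The only derivation of [1, Theorem 1] that we know is the original one. It splits the SSE into two terms, passes to the coefficient error and back by two applications of Gershgorin's theorem, adapts a lemma of [4], and imports a tail bound from [6]. The split omits a cross term, and the tail bound is too small by a factor of $\pi$ (see Section III-C). Correcting the tail bound in that argument gives only the probability $1-G^{-2\beta}$.

This paper makes the following contributions, all under the assumptions of [1].

- We prove [1, Theorem 1] in full, including its formulas for the coherence and the quantization error. The estimation error is computed directly in the channel domain, so the passage through the coefficient error disappears.
- We obtain the stated probability, with its factor $1/\pi$, for every admissible grid size, from one Gaussian integral.
- We show that the quantization error enters the SSE bound with coefficient one.

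Several ingredients are known. Splitting a signal along the span of the optimal columns is used in [2] and in Zhang's analysis of greedy regression [8]. The induction in Lemma 2 is the standard one of [3], [4]. Treating the noise on and off the support differently is the idea of [5]. The quantization estimate in Lemma 1 follows [1]. What we add is the use of one split for all parts of the proof, and the conditional estimate in Lemma 3.

Section II describes the model, Section III contains the proof, and Section IV concludes.

*Notations:* The superscripts $*$, $T$ and $H$ denote conjugate, transpose and conjugate transpose, $\otimes$ is the Kronecker product, and $\jmath=\sqrt{-1}$. Logarithms are natural. A variable $w\sim\mathcal{CN}(0,s^2)$ satisfies $\Pr\{|w|\ge t\}=e^{-t^2/s^2}$ for $t\geq 0$. We write $\mathbb E[X;\mathcal A]$ for the expectation of $X$ times the indicator of the event $\mathcal A$.

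## II. System Model

The model and assumptions are those of [1, Sections II, III and IV-B].

### A. Channel Model

The transmitter and receiver use half-wavelength uniform linear arrays with $N_{\rm T}$ and $N_{\rm R}$ antennas. An $N$-element array has response

$$\mathbf a(\theta)=N^{-1/2}\big[1,e^{-\jmath\pi\cos\theta},\dots,e^{-\jmath\pi(N-1)\cos\theta}\big]^T .$$

The channel $\mathbf H$ is deterministic and has $L$ paths with gains $h_l$:

$$\operatorname{vec}(\mathbf H)=\sum_{l=1}^L h_l\mathbf c_l,\qquad \mathbf c_l=\mathbf a_{\rm T}^*(\theta_l^{\rm t})\otimes\mathbf a_{\rm R}(\theta_l^{\rm r}).$$

The grid angles satisfy $\cos\varphi_g=2(g-1)/G-1$ for $g=1,\dots,G$, and

$$1\le L<\min\{N_{\rm T},N_{\rm R}\},\qquad G\ge\max\{N_{\rm T},N_{\rm R}\}.\tag{1}$$

The dictionary consists of the $M=G^2$ unit vectors $\mathbf a_{\rm T}^*(\varphi_g)\otimes\mathbf a_{\rm R}(\varphi_{g'})$, denoted $\mathbf b_1,\dots,\mathbf b_M$. Its coherence is $\mu=\max_{i\ne j}|\mathbf b_i^H\mathbf b_j|$.

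The quantized channel $\bar{\mathbf H}$ is obtained by projecting each $h_l\mathbf c_l$ onto the dictionary column most correlated with $\mathbf c_l$. The quantization error is $\mathbf E=\mathbf H-\bar{\mathbf H}$. As in [1], the resulting coefficient matrix $\bar{\mathbf H}_{\rm a}$ is assumed to have exactly $L$ nonzero entries. We denote their index set by $\mathcal I$ and their smallest modulus by $|\bar{\mathbf H}_{\rm a}|_{\min}$.

### B. Signal Model and OMP Estimator

Training is full, with unitary transmit and receive matrices $\mathbf F$ and $\mathbf W$. The receiver observes

$$\bar{\mathbf y}=\sqrt P\,\mathbf Q\operatorname{vec}(\mathbf H)+\bar{\mathbf n},\qquad \bar{\mathbf n}\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I),$$

where $P,\sigma>0$ and $\mathbf Q=\mathbf F^T\otimes\mathbf W^H$ is unitary. The columns $\mathbf Q\mathbf b_j$ therefore also have coherence $\mu$.

Since $L$ is known, OMP runs for $L$ iterations, starting from the residual $\bar{\mathbf y}$. Each iteration selects a column $\mathbf Q\mathbf b_j$ whose correlation with the residual has largest modulus. It then fits $\bar{\mathbf y}$ by least squares on all selected columns and updates the residual. The final fit is $\sqrt P\,\mathbf Q\operatorname{vec}(\bar{\mathbf H}^{\rm CS})$, which defines the estimate $\bar{\mathbf H}^{\rm CS}$.

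## III. Analysis of the Sum of Squared Errors

We first evaluate the two grid constants that appear in the bound. We then analyze OMP and combine the results.

### A. Coherence and Quantization Error

Let

$$d_N(\phi)=\left|\frac{\sin(N\phi/2)}{N\sin(\phi/2)}\right|$$

be the modulus of the Dirichlet kernel, so that $|\mathbf a(\theta)^H\mathbf a(\theta')|=d_N(\pi\cos\theta-\pi\cos\theta')$. It is even and $2\pi$-periodic, and $d_N\le d_N(0)=1$. It is nonincreasing on $[0,2\pi/N]$, because the logarithmic derivative of $\sin(Ns)/\sin s$ is $N\cot Ns-\cot s\le0$ for $0<s<\pi/N$.

*Lemma 1: In the model of Section II,*

$$\mu=\max\{d_{N_{\rm T}}(2\pi/G),\ d_{N_{\rm R}}(2\pi/G)\},\tag{2}$$

$$\|\mathbf E\|_F^2\le E_{\rm UB}\triangleq\Big(\sum_{l=1}^L|h_l|\Big)^2(1-\rho^2),\qquad \rho=d_{N_{\rm T}}(\pi/G)\,d_{N_{\rm R}}(\pi/G).\tag{3}$$

*Proof:* Inner products of Kronecker products factor. Hence $\mu$ is the largest value of $d_N(2\pi k/G)$ over $N\in\{N_{\rm T},N_{\rm R}\}$ and $0<k<G$. With $s=\pi/G$, the claim that $k=1$ gives the maximum reads

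$$|\sin Nks|\,\sin s\le\sin Ns\,\sin ks .$$

Both sides are unchanged by $N\mapsto G-N$ and by $k\mapsto G-k$, and both vanish for $N=G$. We may thus assume $1\le N,k\le G/2$. If $Nk\le G$, the inequality follows from the monotonicity of $d_N$. If $Nk>G$, then $\sin t\ge2t/\pi$ on $[0,\pi/2]$ makes the right side at least $4Nk/G^2>s$, which exceeds the left side. This proves (2).

Modulo $2\pi$, every $\pi\cos\theta$ lies within $\pi/G$ of some $\pi\cos\varphi_g$. Each $\mathbf c_l$ therefore has correlation at least $\rho$ in modulus with some column, and projecting $h_l\mathbf c_l$ leaves an error of norm at most $|h_l|\sqrt{1-\rho^2}$. The triangle inequality gives (3). □

### B. Upper-Bound Analysis

Fix $\beta>0$ and put

$$\tau=\sqrt{(1+\beta)\log G^2},\qquad \eta=1-(L-1)\mu,\qquad \gamma=\eta-L\mu .$$

Throughout this subsection we assume the minimum-gain condition [1, (40)]:

$$\sqrt P\,|\bar{\mathbf H}_{\rm a}|_{\min}\big(1-(2L-1)\mu\big)\ge2\big(\sigma\tau+\sqrt P\,\|\mathbf E\|_F\big).\tag{4}$$

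It forces $0<\gamma\le\eta\le1$.

Because $\mathbf Q$ is unitary, we may run OMP with the columns $\mathbf b_j$ on

$$\mathbf y=\mathbf Q^H\bar{\mathbf y}/\sigma=\mathbf B\mathbf x+\mathbf e+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\mathbf I).$$

Here $\mathbf B=[\mathbf b_i]_{i\in\mathcal I}$, and $\mathbf B\mathbf x$ and $\mathbf e$ are $\operatorname{vec}(\bar{\mathbf H})$ and $\operatorname{vec}(\mathbf E)$ multiplied by $\sqrt P/\sigma$. Changing the phase of a column affects neither $\mu$ nor the estimate, so we take all $x_i>0$. With $\varepsilon=\|\mathbf e\|_2$, condition (4) becomes $\gamma x_i\ge2\tau+2\varepsilon$ for all $i\in\mathcal I$.

Let $\boldsymbol\Gamma=\mathbf B^H\mathbf B$. For every $\mathbf v\in\mathbb C^{\mathcal I}$, the triangle inequality gives

$$\|\boldsymbol\Gamma\mathbf v\|_\infty\ge\eta\|\mathbf v\|_\infty,\qquad |\mathbf b_j^H\mathbf B\mathbf v|\le L\mu\|\mathbf v\|_\infty\quad(j\notin\mathcal I).\tag{5}$$

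For the first bound, consider a coordinate at which $|v_k|$ is largest. That bound shows that $\boldsymbol\Gamma$ is invertible and that each row of $\boldsymbol\Gamma^{-1}$ has $\ell_1$ norm at most $1/\eta$. The rows of $\mathbf C=\gamma\boldsymbol\Gamma^{-1}$ thus have $\ell_1$ norm at most one.

Let $\boldsymbol\Pi=\mathbf B\boldsymbol\Gamma^{-1}\mathbf B^H$ be the orthogonal projector onto the span of $\mathbf B$. The proof rests on the split

$$\mathbf y=\mathbf B\mathbf u+\mathbf p,\qquad \mathbf u=\mathbf x+\boldsymbol\Gamma^{-1}\mathbf B^H(\mathbf e+\mathbf n),\qquad \mathbf p=(\mathbf I-\boldsymbol\Pi)(\mathbf e+\mathbf n).$$

The noise enters through

$$\mathbf z=\mathbf B^H\mathbf n,\qquad \mathbf g=\operatorname{Re}(\mathbf C\mathbf z),\qquad w_j=\mathbf b_j^H(\mathbf I-\boldsymbol\Pi)\mathbf n .$$

Define the events

$$\mathcal A=\{\|\mathbf z\|_\infty\le\tau\},\qquad \mathcal S=\mathcal A\cap\{|w_j|<2\tau+g_i\ \text{ for all } i\in\mathcal I,\ j\notin\mathcal I\}.$$

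*Lemma 2: On $\mathcal S$, OMP selects exactly $\mathcal I$, and its final fit $\hat{\mathbf y}$ satisfies*

$$\|\mathbf B\mathbf x+\mathbf e-\hat{\mathbf y}\|_2^2\le\varepsilon^2+L\tau^2/\eta .$$

*Proof:* The entries of $\mathbf C\mathbf B^H\mathbf e$ and the numbers $\mathbf b_j^H(\mathbf I-\boldsymbol\Pi)\mathbf e$ have modulus at most $\varepsilon$. Hence, for $i\in\mathcal I$ and $j\notin\mathcal I$,

$$\gamma|u_i|\ge\gamma\operatorname{Re}u_i\ge2\tau+g_i+\varepsilon>|w_j|+\varepsilon\ge|\mathbf b_j^H\mathbf p|.\tag{6}$$

Suppose the indices selected so far form a proper subset of $\mathcal I$. The residual is then $\mathbf r=\mathbf B\mathbf v+\mathbf p$, where $v_i=u_i$ for every unselected $i\in\mathcal I$. Since $\mathbf B^H\mathbf p=\mathbf 0$, (5) and (6) give

$$\|\mathbf B^H\mathbf r\|_\infty\ge L\mu\|\mathbf v\|_\infty+\gamma\|\mathbf v\|_\infty>|\mathbf b_j^H\mathbf B\mathbf v|+|\mathbf b_j^H\mathbf p|\ge|\mathbf b_j^H\mathbf r|$$

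for every $j\notin\mathcal I$. So the next index lies in $\mathcal I$. It is new, because $\mathbf r$ is orthogonal to the selected columns.

After $L$ iterations we therefore have $\hat{\mathbf y}=\boldsymbol\Pi\mathbf y$, and the error is $(\mathbf I-\boldsymbol\Pi)\mathbf e-\boldsymbol\Pi\mathbf n$. Its two terms are orthogonal. The first has norm at most $\varepsilon$, and the second satisfies

$$\|\boldsymbol\Pi\mathbf n\|_2^2=\mathbf z^H\boldsymbol\Gamma^{-1}\mathbf z\le\|\mathbf z\|_1\|\boldsymbol\Gamma^{-1}\mathbf z\|_\infty\le L\tau^2/\eta .\qquad\square$$

*Lemma 3:* $\Pr\{\mathcal S\}\ge1-(\pi G^{2\beta})^{-1}$.

*Proof:* By (1), $M=G^2\ge4(G-1)\ge4L$. In particular, $\tau^2>\log4>1$. Each $z_k$ is $\mathcal{CN}(0,1)$. Each $w_j$ is centered circular Gaussian with variance at most one, and it is independent of $\mathbf z$ because $(\mathbf I-\boldsymbol\Pi)\mathbf B=\mathbf 0$. On $\mathcal A$ we have $g_i\ge-\tau$. Conditioning on $\mathbf z$ and taking a union bound therefore gives

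$$1-\Pr\{\mathcal S\}\le Le^{-\tau^2}+(M-L)\sum_{i\in\mathcal I}\mathbb E[f(g_i);\mathcal A],\qquad f(s)=e^{-(2\tau+s)^2}.\tag{7}$$

Fix $i$ and write $g_i=\sum_k|C_{ik}|\,\xi_k$, where $\xi_k$ is the real part of a fixed phase rotation of $z_k$. Thus $g_i$ is a convex combination, with fixed weights, of $0$ and the $\xi_k$. Each $\xi_k$ has density $e^{-s^2}/\sqrt\pi$ and is at least $-\tau$ on $\mathcal A$. The function $f$ is convex on $[-\tau,\infty)$, since $2\tau+s>1$ there. Consequently,

$$\mathbb E[f(g_i);\mathcal A]\le\max\Big\{f(0),\ \frac1{\sqrt\pi}\int_{-\tau}^\infty f(s)e^{-s^2}ds\Big\}=\frac{e^{-2\tau^2}}{\sqrt8}.$$

The integral is evaluated using $(2\tau+s)^2+s^2=2\tau^2+2(s+\tau)^2$, and $f(0)=e^{-4\tau^2}<e^{-2\tau^2}/16$ is the smaller term.

Substitute $e^{-\tau^2}=M^{-1-\beta}$ and $q=L/M\le1/4$ in (7):

$$1-\Pr\{\mathcal S\}\le M^{-\beta}\Big(q+\frac{q(1-q)}{\sqrt8}\Big)\le M^{-\beta}\Big(\frac14+\frac3{16\sqrt8}\Big)<0.317\,M^{-\beta}<\frac{M^{-\beta}}{\pi}.\qquad\square$$

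The three lemmas give the result. The bounds (9) and (10) below are those of [1, Theorem 1].

*Theorem 1: Assume the model of Section II and condition (4) for some $\beta>0$. Let $\mu$ and $E_{\rm UB}$ be given by (2) and (3), and put*

$$T=\Big(\sqrt{(1+\beta)\tfrac{\sigma^2}{P}\log G^2}+\sqrt{E_{\rm UB}}\Big)^2 .$$

*With probability at least $1-(\pi G^{2\beta})^{-1}$, OMP identifies $\mathcal I$ and*

$$\|\mathbf H-\bar{\mathbf H}^{\rm CS}\|_F^2\le\frac{L(1+\beta)\,\sigma^2\log G^2}{P\,(1-(L-1)\mu)}+\|\mathbf E\|_F^2\tag{8}$$

$$\le\frac{L\,(1+(L-1)\mu)}{(1-(L-1)\mu)^2}\,T+E_{\rm UB}\tag{9}$$

$$\le\frac{2-L\mu}{L\mu^2}\,T+E_{\rm UB},\tag{10}$$

*where (10) is read as $+\infty$ if $\mu=0$.*

*Proof:* Lemmas 2 and 3 give (8) after multiplication by $\sigma^2/P$. The coefficient of $T$ in (9) is $L(2-\eta)/\eta^2$, which is at least $L/\eta$ because $\eta\le1$. Since $T\ge\sigma^2\tau^2/P$ and $\|\mathbf E\|_F^2\le E_{\rm UB}$, (9) follows. Finally, $\eta>L\mu$ gives (10). □

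The same proof shows that (9) and (10) remain true when $E_{\rm UB}$ is replaced throughout by $\|\mathbf E\|_F^2$.

*Example 1:* Take the parameters of [1, Example 1]: $N_{\rm T}=N_{\rm R}=32$, $G=38$, $L=3$, $\beta=0.5$, $P/\sigma^2=100$, $|\bar{\mathbf H}_{\rm a}|_{\min}=32$ and $\|\mathbf E\|_F=1$. Then $\mu\approx0.180$ and (4) holds. The bound (8) is about $1.51$. The bound (9) is about $18.6$, even with $\|\mathbf E\|_F^2$ in place of $E_{\rm UB}$.

### C. Comparison With the Original Derivation

1) The inequality [1, (37)] bounds $\|\mathbf H-\bar{\mathbf H}^{\rm CS}\|_F^2$ by $\|\bar{\mathbf H}-\bar{\mathbf H}^{\rm CS}\|_F^2+\|\mathbf E\|_F^2$. In our normalization, and with the correct support, this omits the cross term $-2\operatorname{Re}\big(\mathbf e^H\boldsymbol\Pi(\mathbf e+\mathbf n)\big)$. That term takes both signs when $\boldsymbol\Pi\mathbf e\ne\mathbf 0$. The split in Lemma 2 is orthogonal, so it has no cross term.

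2) The proof of [1, Lemma 5] uses [6, Proposition 5] to assert that all $M$ noise correlations $|\mathbf b_j^H\mathbf n|$ lie below $\tau$ with probability at least $1-(\pi G^{2\beta})^{-1}$. That proposition takes the tail of a $\mathcal{CN}(0,1)$ variable to be $e^{-\tau^2}/\pi$, whereas it is $e^{-\tau^2}$. For $G=N_{\rm T}=N_{\rm R}=32$ and $\beta=1/2$, the dictionary is orthonormal and the probability is $(1-2^{-15})^{1024}\approx0.969$. The asserted lower bound is about $0.990$. A different event is therefore needed, and $\mathcal S$ serves this purpose.

3) The convexity argument in Lemma 3 is needed only for the factor $1/\pi$. The event $\mathcal S$ occurs whenever $|z_i|\le\tau$ for all $i\in\mathcal I$ and $|w_j|<\tau$ for all $j\notin\mathcal I$. A single union bound thus gives Theorem 1 with probability at least $1-G^{-2\beta}$.

## IV. Conclusion

We proved the SSE bound of Lee, Gil and Lee with its original constants and probability, assuming full unitary training, a known sparsity level and their minimum-gain condition. One orthogonal split of the measurement gives the support, the error and the independence needed for the probability estimate. It also gives the smaller bound (8). As in [1, Theorem 1], partial training and an unknown number of paths are not covered.
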